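# A SHORT PROOF OF THE STRONG CONVERGENCE OF JUNG'S COMPOSITE EXTRAGRADIENT-LIKE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Jung's strong convergence theorem for an inverse-strongly monotone mapping and a strictly pseudocontractive mapping that have a common solution in a closed subspace of a Hilbert space. The proof consists of averaging a single inequality, and it needs no estimate of the difference of consecutive iterates. As a result, three of Jung's four summability conditions can be omitted when his other hypotheses are kept. An example shows that the fourth cannot also be omitted.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

*Key words and phrases.* Composite extragradient-like algorithm, inverse-strongly monotone mapping, strictly pseudocontractive mapping, variational inequality, weighted means.

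## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. For $T:C\to C$ and $A:C\to H$, we write $Fix(T)$ for the fixed point set of $T$, and $VI(C,A)$ for the set of those $u\in C$ which solve the variational inequality
$$\langle v-u,Au\rangle\ge0,\quad\forall v\in C.$$
The mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
The mapping $T$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-y)-(Tx-Ty)\|^2,\quad\forall x,y\in C.$$

For nonexpansive $T$, Takahashi and Toyoda [16] gave an iteration that converges weakly to a point of $VI(C,A)\cap Fix(T)$, provided this set is nonempty. In 2005, Iiduka and Takahashi [9] obtained strong convergence with an iteration of Halpern's type [8, 17]. Viscosity and composite versions are due to Chen et al. [7] and Jung [10]. In 2015, Jung [11, Theorem 3.2] brought in Yamada's hybrid steepest descent method [19] and allowed $T$ to be strictly pseudocontractive, with $C$ a closed subspace. His proof has seven steps and uses a maximal monotone extension of $A$, the Opial condition, and two applications of Xu's recursion lemma [18].

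The shortest earlier approach to such theorems that we know goes through general results on sequences of nonexpansive mappings, due to Aoyama et al. [2] and Chancelier [6]. Viscosity and steepest descent terms can be removed by the reductions of Suzuki [14] and of Aoyama and Kimura [1]. When written out in full, this approach shares the central step of [11]: one compares consecutive iterations, parameter by parameter, to prove that $\|x_{n+1}-x_n\|\to0$. One must then identify the fixed points of a composite mapping, locate the weak cluster points of $\{x_n\}$, and apply the recursion lemma again. Maingé's method [12] avoids the comparison, but it needs a strict decrease of distances that Jung's hypotheses do not provide (see Remark 3.4(2)).

In this paper, we prove Jung's theorem without that comparison. We observe that solving the basic recursion for $\|x_n-q\|^2$, where $q$ is the expected limit, leaves a term that depends only on a *weighted mean* of the iterates. It is therefore enough to locate the weak cluster points of these means. The weights are almost invariant under shifts, so this follows by averaging the same recursion. No recursion lemma, maximal monotone operator, Opial condition or fixed point set of a composition is needed. Moreover, of the four summability conditions in [11], only $\sum|\alpha_{n+1}-\alpha_n|<\infty$ is used.

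The way we recognize a weak limit of means as a fixed point (Lemma 2.3) comes from the nonlinear ergodic theorems of Baillon [3] and of Brézis and Browder [4]. Shift-invariant means, in the form of Banach limits, were applied to Halpern's iteration by Shioji and Takahashi [13], who still prove $\|x_{n+1}-x_n\|\to0$. Our contribution is to use the weights supplied by the recursion itself, which makes that step unnecessary.

## 2. Preliminaries and lemmas

We denote by $P_C$ the metric projection onto $C$. Recall that it is nonexpansive, and that a point $u\in C$ equals $P_Cx$ exactly when $\langle x-u,v-u\rangle\le0$ for all $v\in C$. We also use the fact that the fixed point set of a nonexpansive self-mapping of $C$ is closed and convex, and the identity
$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2.\tag{2.1}$$
A mapping $F$ is *$\eta$-strongly monotone* if $\langle x-y,Fx-Fy\rangle\ge\eta\|x-y\|^2$ for all $x,y\in C$.

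The first lemma collects known facts (see [19], [5] and [16], respectively). We include their proofs.

**Lemma 2.1.**

(i) *Let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, where $0<\eta\le\kappa$. Let $0<\mu<2\eta/\kappa^2$ and $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\in(0,1]$. Then $I-t\mu F$ is $(1-t\tau)$-Lipschitzian for $t\in[0,1]$.*

(ii) *Let $T:C\to C$ be $k$-strictly pseudocontractive and $t\in[k,1)$. Then $tI+(1-t)T$ is nonexpansive, with fixed point set $Fix(T)$.*

(iii) *Let $C$ be a closed subspace, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and put $Q_\lambda=P_C(I-\lambda A)$ for $0<\lambda<2\alpha$. Then $Fix(Q_\lambda)=VI(C,A)$, the residual $\|x-Q_\lambda x\|$ is nondecreasing in $\lambda$, and for $x,y\in C$,*
$$\|Q_\lambda x-Q_\lambda y\|^2\le\|x-y\|^2-\Big(\frac{2\alpha}{\lambda}-1\Big)\|(x-Q_\lambda x)-(y-Q_\lambda y)\|^2.\tag{2.2}$$

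*Proof.* (i) Expanding the square shows that $I-\mu F$ is Lipschitzian with constant $\sqrt{1-2\mu\eta+\mu^2\kappa^2}=1-\tau$. Now write $I-t\mu F=(1-t)I+t(I-\mu F)$.

(ii) For $u=x-y$ and $v=Tx-Ty$, the right side of (2.1) is at most $\|u\|^2-(1-t)(t-k)\|u-v\|^2\le\|u\|^2$. The claim about fixed points is clear.

(iii) The characterization of $P_C$ gives $Fix(Q_\lambda)=VI(C,A)$. Since $P_C$ is an orthogonal projection, $x-Q_\lambda x=\lambda P_CAx$, whose norm is nondecreasing in $\lambda$. The vector $h=\lambda P_C(Ax-Ay)$ satisfies
$$\langle x-y,h\rangle=\lambda\langle x-y,Ax-Ay\rangle\ge\frac{\alpha}{\lambda}\|h\|^2,$$
and expanding $\|x-y-h\|^2$ gives (2.2). □

Next we define the means. Let $\{t_n\}\subset[0,1)$ satisfy
$$t_1>0,\qquad t_n\to0,\qquad\sum_{n=1}^\infty t_n=\infty,\qquad\sum_{n=1}^\infty|t_{n+1}-t_n|<\infty.\tag{2.3}$$
Put $\pi_0=1$, $\pi_n=\pi_{n-1}/(1-t_n)$ and $w_n=\pi_n-\pi_{n-1}=t_n\pi_n$. Then $\pi_n\uparrow\infty$. For a sequence $\{u_n\}$ in $\mathbb R$ or $H$, let
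$$M_N(u_n)=\frac1{\pi_N-1}\sum_{n=1}^Nw_nu_n.$$
(For $t_n=1/(n+1)$, this is the arithmetic mean.) It is a convex combination in which the weight of each fixed term tends to $0$ as $N\to\infty$. Hence $u_n\to0$ implies $M_N(u_n)\to0$.

**Lemma 2.2.** *If $\{u_n\}$ is bounded, then $M_N(u_n-u_{n+1})\to0$.*

*Proof.* Put $t_0=w_0=0$ and $K=\sup_n\|u_n\|$. Since $\pi_{n-1}=(1-t_n)\pi_n$, we have $w_n-w_{n-1}=\pi_n(t_n-t_{n-1})+t_{n-1}w_n$. Summation by parts gives
$$\begin{aligned}\frac1{\pi_N}\Big\|\sum_{n=1}^Nw_n(u_n-u_{n+1})\Big\|&\le\frac K{\pi_N}\Big(w_N+\sum_{n=1}^N|w_n-w_{n-1}|\Big)\\&\le K\Big(t_N+\sum_{n=1}^N\frac{\pi_n}{\pi_N}|t_n-t_{n-1}|+M_N(t_{n-1})\Big).\end{aligned}\tag{2.4}$$
All three terms in the last bracket tend to $0$, the middle one by dominated convergence. Since $\pi_N/(\pi_N-1)\to1$, the lemma follows. □

For bounded sequences in $H$, we write $u_n\approx v_n$ if $M_N(\|u_n-v_n\|)\to0$. This is an equivalence relation, and it is preserved by nonexpansive mappings. It holds if $u_n-v_n\to0$. By the Cauchy–Schwarz inequality, it also holds if $M_N(\|u_n-v_n\|^2)\to0$.

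**Lemma 2.3.** *Let $S:C\to C$ be nonexpansive and let $\{x_n\}\subset C$ be bounded. If $x_{n+1}\approx Sx_n$, or if $x_n\approx Sx_n$, then every weak cluster point $z$ of $\{M_N(x_n)\}$ belongs to $Fix(S)$.*

*Proof.* Note that $z\in C$. Let $u_n=x_{n+1}$ in the first case and $u_n=x_n$ in the second. Squaring and averaging the inequality $\|u_n-Sz\|\le\|x_n-z\|+\|u_n-Sx_n\|$, whose terms are bounded, we get
$$M_N(\|u_n-Sz\|^2)\le M_N(\|x_n-z\|^2)+o(1).$$
By Lemma 2.2, we may replace $u_n$ by $x_n$ on the left. Expanding $\|(x_n-z)+(z-Sz)\|^2$ then yields
$$\|z-Sz\|^2+2\langle M_N(x_n)-z,\,z-Sz\rangle\le o(1).$$
Passing to a subsequence along which $M_N(x_n)$ converges weakly to $z$, we obtain $z=Sz$. □

## 3. Main results

We work in the setting of [11]:

- $C$ is a closed subspace of $H$;
- $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $T:C\to C$ is $k$-strictly pseudocontractive;
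- $\Omega:=VI(C,A)\cap Fix(T)$ is nonempty;
- $F:C\to C$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $0<\eta\le\kappa$ (the last inequality is automatic if $C\ne\{0\}$);
- $V:C\to C$ is $l$-Lipschitzian, with $l\ge0$;
- $0<\mu<2\eta/\kappa^2$, $\gamma\ge0$ and $\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$;
- $T_n=k_nI+(1-k_n)T$, where $k\le k_n\le r<1$ and $k_n\to r$.

The value of $\tau$ is the one used in the proof in [11]. Remark 3.4(1) explains a misprint there.

**Algorithm 3.1** (Jung [11]). Starting from any $x_1\in C$, compute
$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nP_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nAy_n),\quad n\ge1.\end{cases}\tag{3.1}$$

**Theorem 3.2.** *In the setting above, suppose that*

(i) *$\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

(ii) *$\beta_n\in[0,a)$ for all $n$, where $0<a<1$;*

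(iii) *$\lambda_n\in[c,d]$ for all $n$, where $0<c<d<2\alpha$;*

(iv) *$\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty$.*

*Then there is exactly one $q\in\Omega$ such that*
$$\langle(\gamma V-\mu F)q,\,q-p\rangle\ge0,\quad\forall p\in\Omega,\tag{3.2}$$
*and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $q$.*

This contains [11, Theorem 3.2], which assumes in addition that $\sum|\beta_{n+1}-\beta_n|$, $\sum|\lambda_{n+1}-\lambda_n|$ and $\sum|k_{n+1}-k_n|$ are finite.

*Proof.* Put $\sigma=\tau-\gamma l\in(0,1]$ and $S=rI+(1-r)T$. By Lemma 2.1, the mappings $S$, $T_n$ and $Q_\lambda$ $(c\le\lambda\le d)$ are nonexpansive and fix every point of $\Omega$, and the set $\Omega=Fix(S)\cap Fix(Q_c)$ is closed and convex. The solutions of (3.2) are the fixed points of $P_\Omega(I-\mu F+\gamma V)$, which is a $(1-\sigma)$-contraction of $C$. So $q$ exists and is unique.

Write
$$b=(\gamma V-\mu F)q,\qquad z_n=Q_{\lambda_n}x_n,\qquad s_n=\|x_n-q\|^2.$$
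After discarding finitely many terms, we may assume that $\alpha_1>0$ and $\alpha_n\le1/2$ for all $n$. Then $t_n=\sigma\alpha_n$ satisfies (2.3), and we use the corresponding means $M_N$.

**Step 1.** We prove that $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded and that, for some $\delta>0$,
$$s_{n+1}+\delta\big(\|x_n-z_n\|^2+\|x_{n+1}-y_n\|^2\big)\le(1-t_n)s_n+2\alpha_n\langle b,y_n-q\rangle.\tag{3.3}$$

Subtract $q+\alpha_nb=\alpha_n\gamma Vq+(I-\alpha_n\mu F)q$ from the first line of (3.1). By Lemma 2.1(i),
$$\|y_n-q-\alpha_nb\|\le(1-\tau\alpha_n)\|z_n-q\|+\gamma l\alpha_n\|x_n-q\|.\tag{3.4}$$
Applying (2.1) to the second line of (3.1), we get
$$\begin{aligned}s_{n+1}&\le\|y_n-q\|^2-\beta_n(1-\beta_n)\|y_n-T_nQ_{\lambda_n}y_n\|^2\\&\le\|y_n-q\|^2-(1-a)\|x_{n+1}-y_n\|^2.\end{aligned}\tag{3.5}$$
Since $\|z_n-q\|\le\|x_n-q\|$, these two estimates give
$$\|x_{n+1}-q\|\le\|y_n-q\|\le(1-t_n)\|x_n-q\|+t_n\|b\|/\sigma.$$
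By induction, all three sequences are bounded.

The two coefficients in (3.4) are nonnegative with sum $1-t_n\le1$, and the first is at least $1/2$. Put $\rho=2\alpha/d-1>0$. By convexity of the square and (2.2) with $y=q$,
$$\begin{aligned}\|y_n-q\|^2-2\alpha_n\langle b,y_n-q\rangle&\le\|y_n-q-\alpha_nb\|^2\\&\le(1-\tau\alpha_n)\|z_n-q\|^2+\gamma l\alpha_ns_n\\&\le(1-t_n)s_n-\tfrac\rho2\|x_n-z_n\|^2.\end{aligned}$$
Together with (3.5), this is (3.3) with $\delta=\min\{\rho/2,\,1-a\}$.

**Step 2.** We prove that every weak cluster point of $\{M_N(x_n)\}$ lies in $\Omega$.

By (3.3),
$$\delta\big(\|x_n-z_n\|^2+\|x_{n+1}-y_n\|^2\big)\le s_n-s_{n+1}+o(1).$$
The mean of the right side tends to $0$ by Lemma 2.2. Hence
$$x_n\approx z_n\quad\text{and}\quad x_{n+1}\approx y_n.\tag{3.6}$$
The mappings $V$, $F$ and $T=(S-rI)/(1-r)$ are Lipschitzian, so
$$y_n-Sz_n=\alpha_n(\gamma Vx_n-\mu FT_nz_n)+(k_n-r)(z_n-Tz_n)\to0.$$
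Thus $x_{n+1}\approx y_n\approx Sz_n\approx Sx_n$. Also, $\|x_n-Q_cx_n\|\le\|x_n-z_n\|$ by Lemma 2.1(iii), so $x_n\approx Q_cx_n$. Lemma 2.3, applied to $S$ and to $Q_c$, proves the claim.

**Step 3.** We prove that $s_n\to0$.

Drop the term containing $\delta$ from (3.3) and multiply by $\pi_n$. This gives
$$\pi_ns_{n+1}\le\pi_{n-1}s_n+\frac2\sigma w_n\langle b,y_n-q\rangle.$$
Summing over $n\le N$, we obtain
$$s_{N+1}\le\frac{s_1}{\pi_N}+\frac2\sigma\Big(1-\frac1{\pi_N}\Big)\langle b,\,M_N(y_n)-q\rangle.\tag{3.7}$$
By (3.6) and Lemma 2.2,
$$M_N(y_n)-M_N(x_n)=M_N(y_n-x_{n+1})+M_N(x_{n+1}-x_n)\to0.$$
So the bounded sequence $\{M_N(y_n)\}$ also has all its weak cluster points in $\Omega$, and (3.2) gives $\limsup_N\langle b,M_N(y_n)-q\rangle\le0$. Since $\pi_N\to\infty$, (3.7) shows that $s_N\to0$. □

The minimum norm result [11, Corollary 3.3] follows, also without the three additional conditions.

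**Corollary 3.3.** *Let $C$, $A$, $T$, $T_n$ and $\Omega$ be as above, and assume (i)–(iv). For any $x_1\in C$, the sequence given by*
$$\begin{cases}y_n=(1-\alpha_n)T_nP_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nAy_n)\end{cases}$$
*converges strongly to the element of $\Omega$ of least norm.*

*Proof.* Choose $F=I$, $V=0$, $l=0$ and $\kappa=\eta=\mu=\gamma=1$. Then $q=P_\Omega(I-\mu F+\gamma V)q=P_\Omega0$. □

Setting $\beta_n=0$ in Theorem 3.2 and Corollary 3.3 gives the two remaining corollaries of [11].

**Remark 3.4.** (1) The list of assumptions in [11, Section 3] prints $\tau=\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Lemma 2.6, the proof of Theorem 3.2 and Corollary 3.3 of that paper all use the value adopted here. The printed value cannot be intended. Indeed, take $C=H=\mathbb R$, $A=0$, $T=F=V=I$, $\mu=1/4$ and $\gamma=1/2$. The printed value is $3/4>\gamma l$, yet $x_{n+1}=(1+\alpha_n/4)x_n$ diverges when $x_1\ne0$.

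(2) Condition (iv) cannot be omitted, as is already known for Halpern's iteration [15]. Take $C=H=\mathbb R$, $A=0$, $T=-I$, $F=I$, $V\equiv1$, $\mu=\gamma=1$ and $k_n=\beta_n=0$. Let $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Then $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$, and $x_1=1$ gives $x_n=(-1)^{n-1}$.

(3) As in [11, Remark 3.6], condition (iv) may be replaced by
$$|\alpha_{n+1}-\alpha_n|\le\varepsilon_n\alpha_{n+1}+\theta_n,$$
where $\varepsilon_n,\theta_n\ge0$, $\varepsilon_n\to0$ and $\sum\theta_n<\infty$. This includes the case $\alpha_n/\alpha_{n+1}\to1$. Condition (iv) is used only for the middle term in (2.4). With $\varepsilon_0=0$ and $\theta_0=\alpha_1$, that term is now at most $M_N(\varepsilon_{n-1})+\sum_{n\le N}(\pi_n/\pi_N)\theta_{n-1}$, which tends to $0$.

(4) The proof does not depend in an essential way on $C$ being a subspace. Theorem 3.2 holds for any nonempty closed convex $C$, provided that every $y_n$ lies in $C$. This proviso is satisfied when $F=I$, $\mu=\gamma=1$ and $V$ is a contraction of $C$, which covers the iterations of [7, 9, 10]. Only Lemma 2.1(iii) needs another argument, and the following standard computations supply it.

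Put $g=Ax-Ay$, $v=Q_\lambda x-Q_\lambda y$ and $h=x-y-v$. The characterization of $P_C$ gives $\langle h-\lambda g,v\rangle\ge0$. Therefore
$$\|x-y\|^2-\|v\|^2-\|h\|^2=2\langle h,v\rangle\ge2\lambda\big(\alpha\|g\|^2-\|g\|\|h\|\big)\ge-\frac\lambda{2\alpha}\|h\|^2.$$
This is (2.2) with $1-\lambda/(2\alpha)$ in place of $2\alpha/\lambda-1$, so one takes $\rho=1-d/(2\alpha)$ in Step 1.

Next, for $0<c\le\lambda$, put $e=x-Q_cx$ and $f=x-Q_\lambda x$. The same characterization gives $\langle e/c-Ax,f-e\rangle\ge0$ and $\langle f/\lambda-Ax,e-f\rangle\ge0$. Adding these, we obtain
$$0\le\langle\lambda e-cf,\,f-e\rangle\le(\lambda\|e\|-c\|f\|)(\|f\|-\|e\|),$$
which forces $\|e\|\le\|f\|$.
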